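\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\xv}{\bm{x}}
\newcommand{\yv}{\bm{y}}
\newcommand{\Xv}{\bm{X}}
\newcommand{\Yv}{\bm{Y}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Epv}{E_{\mathrm{PV}}}
\newcommand{\Elist}{E_{\mathrm{list}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{The Poor--Verd\'u Conjecture and Randomised List Decoding for Positive and Gaussian Channels}
\author{Claude}
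\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomised list decoder samples its candidates independently from the posterior distribution of the message. Its best error exponent over all codes is controlled by an information-spectrum bound, which Poor and Verd\'u conjectured in 1995 to equal the reliability function $E(R)$. The conjecture fails for the binary erasure channel, and has been reported to fail for discrete memoryless channels in general. We prove that it holds, at all positive rates, for every discrete memoryless channel with strictly positive transition probabilities, including the binary symmetric channel, and for the power-constrained Gaussian channel. Below capacity, the bound is even tight up to constant factors in the code size and in the error probability. It follows that, on these channels, sampling $e^{n\lambda}$ candidates at rate $R>\lambda$ has optimal exponent exactly $E(R-\lambda)$. For discrete channels whose zero-error capacity vanishes, the reliability function is the lower semicontinuous envelope of the Poor--Verd\'u bound, viewed as a function of the channel.
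\end{abstract}

\section{Introduction}

A list decoder answers with $L$ candidate messages, and fails when the transmitted one is not among them~\cite{elias}. On a discrete memoryless channel (DMC), at rate $R$ and with $L=e^{n\lambda}$, keeping the $L$ most likely messages attains the sphere-packing exponent $\Esp(R-\lambda)$, and no scheme does better~\cite{sgb,ck,merhav14}. Ordinary decoding behaves differently. Its optimal exponent, the reliability function $E(R)$, agrees with $\Esp(R)$ above the critical rate, but at low rates it is in general smaller, and unknown.

A \emph{randomised decoder} samples from the posterior instead of maximising it. With one sample, this costs at most a factor of two in error probability~\cite{lcv}; see~\cite{smg,merhav17} for random-coding exponents. Miyamoto and Yang~\cite{my} let the decoder take $L$ independent samples. They found the random-coding exponent for fixed $L$, gave a lower bound for exponential $L$, and asked whether sampling retains the advantage of deterministic lists. To answer this for the best codes, one needs a converse below the critical rate.

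That converse leads to an older problem. A sampled list is likely to miss the message when its posterior probability is below $1/L$. For a code of size $M$, this means that the information density $\imath$ is below $\log(M/L)$. Poor and Verd\'u~\cite{pv} proved that $E(R)\le\Epv(R)$, where $\Epv(R)$ is the largest exponent of $\Pbb(\imath\le nR)$ over all multi-letter input distributions. They conjectured that equality always holds. Feinstein's lemma~\cite{feinstein} does not give the reverse inequality, because its additive term is exponentially too large.

The conjecture is now regarded as false. Alajaji, Chen and Rached~\cite{acr} disproved it for the binary erasure channel (BEC). The report~\cite{ca} gives numerical evidence against it for the binary symmetric channel (BSC). A negative answer for DMCs is stated in~\cite{polyanskiy}, and is recorded in~\cite[Sec.~I]{ccah} as the identity $\Epv=\Esp$ for all DMCs. Positive results have concerned a modified bound, in which the posterior is raised to a power $\theta\to\infty$. That bound is tight for finite-input Gaussian channels~\cite{ca} and for the BSC~\cite{ccah}. A different spectrum, that of the pairwise error probability, is studied in~\cite{ef}.

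In this paper, we show that the original conjecture is true for every DMC with positive transition probabilities, hence for an open and dense set of DMCs, and for the Gaussian channel. The BEC counterexample stands, but our result contradicts the statements just quoted from~\cite{ca,polyanskiy,ccah} on the original bound; see Remark~\ref{rem:conflict}.

There are three contributions. First, for these channels, we prove a form of Feinstein's lemma with no additive term. Any input distribution can be turned into a code whose error probability is comparable to the lower tail of its information density. This settles the conjecture for them, and does so up to constant factors below capacity. Second, on the same channels, the optimal exponent of randomised list decoding is $E(R-\lambda)$ for all $0<\lambda<R$. Thus the improvement from $E$ to $\Esp$ is lost entirely. This remains so if the posterior is raised to a power $\theta\ge1$, and can fail for each $\theta<1$. Third, we treat DMCs with zeros. We give a sufficient condition for the conjecture to hold at all rates, and a corrected formula that is valid whenever the zero-error capacity vanishes. These are multi-letter characterisations; they do not evaluate $E(R)$ where it was unknown.

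Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:pv}, \ref{sec:list} and~\ref{sec:zeros} contain the three contributions, in that order, and the Appendix proves two auxiliary lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, and bold symbols are sequences of length $n$. We write $W^n(\yv|\xv)$ for the channel law (a density in the Gaussian case), and $W^n(A|\xv)$ for the probability of a set $A$. Given an input distribution $P_{\Xv}$, the variables $\Xv$ and $\Yv$ are the channel input and output, and $\Xv'$ is an independent copy of $\Xv$. The binary entropy and divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$, and $\Phi$ is the standard normal distribution function.

\subsection{Problem Setup}

A DMC $W$ has finite alphabets $\Xcal$ and $\Ycal$. It is \emph{positive} if $W(b|a)>0$ for all $a,b$. Its zero-error capacity $C_0(W)$ vanishes if and only if every two inputs can produce a common output. The \emph{Gaussian channel} adds standard normal noise to inputs $\xv\in\R^n$ with $\|\xv\|^2\le n\Omega$. There, all codewords and all input distributions are confined to this ball. The capacity is denoted by $C$.

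A code is a tuple $\Ccal=(\xv_1,\dots,\xv_M)$, with repetitions allowed, and the message $m$ is uniform. For real $M>0$, let $p^*(n,M)$ be the infimum of the average error probability of maximum-likelihood (ML) decoding over codes with $\lceil M\rceil$ codewords. It is non-decreasing in $M$. The reliability function is
\begin{equation}
E(R)\coloneqq\liminf_{n\to\infty}-\frac1n\log p^*(n,e^{nR}).
\end{equation}

For $\theta>0$, the randomised list decoder with metric $(W^n)^\theta$ takes $L$ independent samples from
\begin{equation}
\pi_\theta(m|\yv)\coloneqq\frac{W^n(\yv|\xv_m)^\theta}{\sum_{m'=1}^MW^n(\yv|\xv_{m'})^\theta}.
\end{equation}
The matched metric is $\theta=1$. The error probability is $p_e(\Ccal,L)\coloneqq\E[(1-\pi_\theta(m|\Yv))^L]$, and the optimal exponent is
\begin{equation}
\Elist^\theta(R,\lambda)\coloneqq\liminf_{n\to\infty}-\frac1n\log\inf_{\Ccal}p_e(\Ccal,\lfloor e^{n\lambda}\rfloor),
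\end{equation}
where $\Ccal$ ranges over codes with $\lceil e^{nR}\rceil$ codewords.

\subsection{Classical Error Exponents}\label{subsec:classical}

For a DMC, let $\Esp(R)\coloneqq\max_Q\min_{V\colon I(Q,V)\le R}D(V\|W|Q)$. We use three facts from~\cite{sgb,gallager}.
\begin{itemize}
\item $E(R)=\Esp(R)$ from the critical rate $\Rcr$ onwards.
\item If $M/L\ge e^{nR}$, every list decoder of size $L$ has error probability at least $e^{-n(\Esp(R-o(1))+o(1))}$.
\item For a positive DMC, $E(0^+)=\max_Q-\sum_{a,a'}Q(a)Q(a')\log\sum_b\sqrt{W(b|a)W(b|a')}$.
\end{itemize}

Define the tilted information density of $P_{\Xv}$, and its smallest possible lower tail, by
\begin{equation}
\imath_\theta(\xv;\yv)\coloneqq\log\frac{W^n(\yv|\xv)^\theta}{\E[W^n(\yv|\Xv')^\theta]},\qquad
F_n^\theta(\gamma)\coloneqq\inf_{P_{\Xv}}\Pbb\big(\imath_\theta(\Xv;\Yv)\le\log\gamma\big).
\end{equation}
The corresponding exponent is
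\begin{equation}\label{eq:epv}
\Epv^\theta(R)\coloneqq\liminf_{n\to\infty}-\frac1n\log F_n^\theta(e^{nR}).
\end{equation}
We omit $\theta$ when it equals $1$. Then $\imath$ is the usual information density, and $\Epv$ is the bound of~\cite{pv}. If $P_{\Xv}$ is induced by a code of size $M$, then
\begin{equation}\label{eq:pi-i}
\pi_\theta(m|\yv)=e^{\imath_\theta(\xv_m;\yv)}/M.
\end{equation}
The next lemma is a special case of the converses in~\cite{pv,ca}.

\begin{lemma}\label{lem:pv}
Let $\theta\ge1$. A code with ML error probability $p$ satisfies $\Pbb(\pi_\theta(m|\Yv)\le\frac12)\le2p$. Consequently, $F_n^\theta(M/2)\le2p^*(n,M)$.
\end{lemma}
\begin{IEEEproof}
If $\pi_1(m|\yv)>\frac12$, the ratios $W^n(\yv|\xv_{m'})/W^n(\yv|\xv_m)$, $m'\ne m$, sum to less than $1$. So do their $\theta$-th powers, and thus $\pi_\theta(m|\yv)>\frac12$. It therefore suffices to take $\theta=1$. Given $\yv$, let $u$ be the largest posterior probability. The conditional probability of the event is $1-u$ if $u>\frac12$, and is $1\le2(1-u)$ otherwise. Average over $\yv$, and use~\eqref{eq:pi-i} for the second claim.
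\end{IEEEproof}

We also need the following regularity properties, proved in the Appendix.

\begin{lemma}\label{lem:cont}
(a) For the Gaussian channel, and for every DMC with $C_0(W)=0$, the function $E$ is finite and continuous on $(0,\infty)$.

(b) If $W$ is a DMC with $C_0(W)=0$ and $R>0$, then $E(R;V)\to E(R;W)$ as $V\to W$ among DMCs with the same alphabets.
\end{lemma}

\section{The Poor--Verd\'u Conjecture}\label{sec:pv}

\subsection{Main Result and Discussion}

Fix $\theta\ge1$. For a positive DMC, let
\begin{equation}
\kappa\coloneqq\max_{a,a',b,b'}\left(\frac{W(b|a')W(b'|a)}{W(b|a)W(b'|a')}\right)^{\theta},\qquad
w\coloneqq\min_{a,a',b}\frac{W(b|a)^{1-\theta}W(b|a')^\theta}{\sum_{b'}W(b'|a)^{1-\theta}W(b'|a')^\theta}.
\end{equation}
For the Gaussian channel, let $\kappa\coloneqq e^{2\theta\sqrt\Omega}$ and $w\coloneqq1$. Neither constant depends on $n$.

\begin{theorem}[Feinstein's lemma without additive term]\label{thm:main}
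Let $W$ be a positive DMC or the Gaussian channel, and let $\theta\ge1$. Let $P_{\Xv}$ be any input distribution, and let $\gamma,\epsilon>0$ satisfy
\begin{equation*}
\Pbb\big(\imath_\theta(\Xv;\Yv)\le\log\gamma\big)\le\epsilon,\qquad t\coloneqq\epsilon\sqrt{n/w}\le\tfrac12 .
\end{equation*}
Then there is a code with at least $\gamma/(72\kappa)$ codewords, all in the support of $P_{\Xv}$, whose maximal ML error probability is at most
\begin{equation}\label{eq:main}
\epsilon\left(5+\sqrt{\frac{n}{w\log(1/t)}}\right).
\end{equation}
\end{theorem}

\begin{corollary}[Poor--Verd\'u conjecture]\label{cor:pv}
Let $W$ be a positive DMC or the Gaussian channel, and let $\theta\ge1$. For all $n$ and $M\ge1$,
\begin{equation}\label{eq:sandwich}
\tfrac12F_n^\theta(M/2)\le p^*(n,M)\le7\sqrt{n/w}\;F_n^\theta(72\kappa M).
\end{equation}
If $M=e^{nR}$ with $0<R<C$, the factor $7\sqrt{n/w}$ can be replaced by a constant that depends only on $W$, $\theta$ and $R$. Moreover,
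\begin{equation}
\Epv^\theta(R)=E(R)\qquad\text{for all }R>0.
\end{equation}
\end{corollary}
\begin{IEEEproof}
The left inequality is Lemma~\ref{lem:pv}. For the right one, take $\gamma=72\kappa M$ and any $\epsilon>F_n^\theta(\gamma)$. If $t\le\frac12$, then~\eqref{eq:main} is at most $7t$. If $t>\frac12$, then $7t>1$ and there is nothing to prove. Now let $\epsilon\downarrow F_n^\theta(\gamma)$.

If $R<C$, then $F_n^\theta(\gamma)\le2p^*(n,2\gamma)$ is exponentially small. So $\log(1/t)$ grows at least linearly in $n$, and the bracket in~\eqref{eq:main} is bounded. Finally, \eqref{eq:sandwich} gives $E(R+\delta)\le\Epv^\theta(R)\le E(R-\delta)$ for $0<\delta<R$, and Lemma~\ref{lem:cont}(a) applies.
\end{IEEEproof}

Feinstein's bound $p^*(n,M)\le F_n(\gamma)+M/\gamma$ forces one to give up a factor of order $1/\epsilon$ in code size in order to reach error probability of order $\epsilon$. Theorem~\ref{thm:main} gives up only a constant. Since the codewords lie in the support of $P_{\Xv}$, the theorem also respects any further constraint on them, such as a fixed composition or a finite constellation.

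\begin{remark}\label{rem:conflict}
For the BSC with crossover probability $q\in(0,\frac12)$, Corollary~\ref{cor:pv} gives
\begin{equation}\label{eq:bsc}
\Epv(0^+)=E(0^+)=-\tfrac14\log\big(4q(1-q)\big)=\tfrac12\Esp(0^+).
\end{equation}
So the identity $\Epv=\Esp$, attributed in~\cite{ccah} to~\cite{polyanskiy}, cannot hold for the quantity~\eqref{eq:epv}. We do not locate the discrepancy at a particular step of~\cite{polyanskiy} or~\cite{ca}, but the following distinction is relevant.

The minimax converse has exponent $\Esp$, and it implies the Verd\'u--Han bound $p\ge\Pbb(\imath\le\log\gamma)-\gamma/M$~\cite{vh}. The Poor--Verd\'u bound is $p\ge(1-\gamma/M)\Pbb(\imath\le\log\gamma)$. Passing to this multiplicative form uses $\imath\le\log M$, which holds for a code but not for the input that attains the minimax converse. On the BSC, that input is uniform on $\{0,1\}^n$, and $\imath/n=\log2-h(v)-d(v\|q)$, where $v$ is the fraction of crossovers. Sphere packing corresponds to the event $\log2-h(v)\le R$. For $0<R<C$, the event $\imath\le nR$ is exponentially more likely. Hence this input does not witness $\Epv\ge\Esp$.

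Section~\ref{sec:zeros} contains a second proof of $\Epv=E$ for positive DMCs, whose only analytic input is the Efron--Stein inequality.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

We attach a threshold set $K_{\xv}$ to each input, as Feinstein does. The additive term in his bound is the mass that competing codewords put on $K_{\xv}$. Competitors that put much mass there are rare, and can be expurgated. By isoperimetry, every other competitor puts a comparable mass on the boundary of $K_{\xv}$. That boundary lies in the tail event, so its contribution is already paid for by $\epsilon$.

The first ingredient is a variant of Gallager's expurgation~\cite[Sec.~5.7]{gallager}. It holds for any channel.

\begin{lemma}\label{lem:exp}
Fix $P_{\Xv}$, $N>0$ and output sets $K_{\xv}$. Suppose that
\begin{equation}\label{eq:pairwise}
s(\xv,\xv')\ge W^n\big(\{\yv\in K_{\xv}\colon W^n(\yv|\xv')\ge W^n(\yv|\xv)\}\,\big|\,\xv\big).
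\end{equation}
Let $B$ be a set of ordered pairs with $\Pbb((\Xv,\Xv')\in B)\le9/N$. Then there is a code with at least $N/72$ codewords, in the support of $P_{\Xv}$, whose maximal ML error probability is at most
\begin{equation}\label{eq:exp}
4\,\Pbb(\Yv\notin K_{\Xv})+\frac N9\,\E\big[s(\Xv,\Xv')\1\{(\Xv,\Xv')\notin B\}\big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Draw $J=\lfloor N/36\rfloor+1$ independent codewords from $P_{\Xv}$, and put
\begin{equation*}
e_k\coloneqq W^n(K_{\Xv_k}^c|\Xv_k)+\sum_{l\ne k}s(\Xv_k,\Xv_l)\1\{(\Xv_k,\Xv_l)\notin B\}.
\end{equation*}
Discard $k$ if $(\Xv_k,\Xv_l)\in B$ for some $l\ne k$, or if $e_k>4\E[e_k]$. Each event has probability at most $\frac14$. So, in some realisation, at least $J/2>N/72$ codewords remain. By the union bound, a remaining codeword has error probability at most $e_k$, even if ties count as errors. Finally, $4\E[e_k]$ is at most~\eqref{eq:exp}.
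\end{IEEEproof}

Call two outputs \emph{neighbours} if they differ in one position (discrete case), or are at Euclidean distance at most $n^{-1/2}$ (Gaussian case). Let $\partial A$ be the set of points of $A$ that have a neighbour outside $A$. Inequalities of the following type are due to Margulis~\cite{margulis}, Ahlswede, G\'acs and K\"orner~\cite{agk}, and Talagrand~\cite{talagrand}. In information theory they usually serve to prove strong converses~\cite[Ch.~5]{ck}. The Appendix proves the form that we need.

\begin{lemma}\label{lem:iso}
Let $\mu$ be a product distribution on $\Ycal^n$ whose factors give mass at least $w$ to each letter. Alternatively, let $\mu$ be Gaussian with identity covariance, $w=1$, and $A$ open. If $0<\mu(A)\le\frac12$, then
\begin{equation*}
\mu(\partial A)\ge\frac{\mu(A)}2\min\left\{1,\sqrt{\frac wn\log\frac1{2\mu(A)}}\right\}.
\end{equation*}
\end{lemma}

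We now prove the theorem. Let $N\coloneqq\gamma/\kappa$, and define
\begin{equation*}
r(\xv,\yv)\coloneqq e^{-\imath_\theta(\xv;\yv)}=\E\left[\left(\frac{W^n(\yv|\Xv')}{W^n(\yv|\xv)}\right)^{\theta}\right],\qquad
K_{\xv}\coloneqq\{\yv\colon r(\xv,\yv)<1/N\}.
\end{equation*}
In the Gaussian case $r$ is continuous, so $K_{\xv}$ is open.

\textit{Step 1: the boundary lies in the tail.} Moving $\yv$ to a neighbour changes $(W^n(\yv|\xv')/W^n(\yv|\xv))^\theta$ by a factor of at most $\kappa$. For a DMC, this is the definition of $\kappa$. For the Gaussian channel, the logarithm of this quantity is affine in $\yv$, with gradient $\theta(\xv'-\xv)$ of norm at most $2\theta\sqrt{n\Omega}$. Averaging over $\Xv'$ shows that $r$ also changes by a factor of at most $\kappa$. Hence $r\ge1/(\kappa N)=1/\gamma$ on $K_{\xv}^c\cup\partial K_{\xv}$, and
\begin{equation}\label{eq:tail}
\Pbb\big(\Yv\in K_{\Xv}^c\cup\partial K_{\Xv}\big)\le\epsilon.
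\end{equation}

\textit{Step 2: the mass of a competitor.} Let $\nu_{\xv,\xv'}$ be the measure with density $W^n(\yv|\xv)^{1-\theta}W^n(\yv|\xv')^\theta$, and put
\begin{equation*}
s(\xv,\xv')\coloneqq\nu_{\xv,\xv'}(K_{\xv}),\qquad s_\partial(\xv,\xv')\coloneqq\nu_{\xv,\xv'}(\partial K_{\xv}).
\end{equation*}
This density is at least $W^n(\yv|\xv)$ wherever $W^n(\yv|\xv')\ge W^n(\yv|\xv)$, so~\eqref{eq:pairwise} holds. For every $A\subseteq K_{\xv}$,
\begin{equation*}
\E[\nu_{\xv,\Xv'}(A)]=\int_Ar(\xv,\yv)\,W^n(\mathrm d\yv|\xv)\le\frac{W^n(A|\xv)}N.
\end{equation*}
From now on, $s$ and $s_\partial$ are evaluated at $(\Xv,\Xv')$. The last display and~\eqref{eq:tail} give
\begin{equation}\label{eq:means}
\E[s]\le\frac1N,\qquad\E[s_\partial]\le\frac\epsilon N.
\end{equation}

\textit{Step 3: isoperimetry.} Write $\nu_{\xv,\xv'}=Z\mu$, with $\mu$ a probability measure. Since $\theta\ge1$, Jensen's inequality gives $Z\ge1$, and so $\mu(K_{\xv})\le s$. For a DMC, $\mu$ is a product measure whose factors give mass at least $w$ to each letter. For the Gaussian channel, it is Gaussian with mean $\xv+\theta(\xv'-\xv)$ and identity covariance. Apply Lemma~\ref{lem:iso} and multiply by $Z$ to obtain
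\begin{equation}\label{eq:key}
s_\partial\ge\frac s2\min\left\{1,\sqrt{\frac wn\log\frac1{2s}}\right\}\qquad\text{whenever }0<s\le\tfrac14 .
\end{equation}

\textit{Step 4: expurgation.} Let $B\coloneqq\{s>t/2\}$, and note that $t/2\le\frac14$. If $t/2<s\le\frac14$, then~\eqref{eq:key} yields
\begin{equation*}
s_\partial\ge\frac t4\sqrt{\frac{w\log2}n}=\frac{\epsilon\sqrt{\log2}}4\ge\frac\epsilon5.
\end{equation*}
By Markov's inequality and~\eqref{eq:means},
\begin{equation*}
\Pbb(B)\le\Pbb(s>\tfrac14)+\Pbb(s_\partial\ge\epsilon/5)\le9/N.
\end{equation*}
Put $\Lambda\coloneqq\sqrt{n/(w\log(1/t))}$. Outside $B$, inequality~\eqref{eq:key} gives $s\le2(1+\Lambda)s_\partial$. Therefore $\E[s\1\{B^c\}]\le2(1+\Lambda)\epsilon/N$. Lemma~\ref{lem:exp} now provides at least $N/72=\gamma/(72\kappa)$ codewords, with maximal error probability at most
\begin{equation*}
4\epsilon+\tfrac29(1+\Lambda)\epsilon\le(5+\Lambda)\epsilon.
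\end{equation*}
This is~\eqref{eq:main}.\hfill\IEEEQED

\section{Randomised List Decoding}\label{sec:list}

\subsection{Main Result and Discussion}

\begin{theorem}[Exponential list size]\label{thm:list}
Let $W$ be a positive DMC or the Gaussian channel, and let $\theta\ge1$. For all $0<\lambda<R$,
\begin{equation}
\Elist^\theta(R,\lambda)=E(R-\lambda).
\end{equation}
Moreover, for every $n$, every $L\ge1$ and every code $\Ccal$ of size $M$,
\begin{equation}\label{eq:list-converse}
p_e(\Ccal,L)\ge\frac1{14}\sqrt{\frac wn}\;p^*\Big(n,\frac M{144\kappa L}\Big).
\end{equation}
\end{theorem}

For positive DMCs, this answers the question of~\cite{my} over all codes.\footnote{We do not use the matched-metric case of \cite[Cor.~4]{my}. Its proof relies on the identity $\E_P[\log W(Y|X)]=I_P(X\colon Y)-H_P(Y)$, from which the term $-D(P_{XY}\|Q\times W)$ is missing.} Relative to deterministic lists, sampling loses exactly $\Esp(R-\lambda)-E(R-\lambda)$. The loss is zero when $R-\lambda\ge\Rcr$. On the BSC it tends to half of the exponent as $R-\lambda\to0$, by~\eqref{eq:bsc}.

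The proof shows that the optimum is attained in a trivial way, by taking an ordinary code of rate $R-\lambda$ and repeating its codewords. No other use of the larger codebook does better.

The matched metric lies exactly at the edge of this phenomenon.

\begin{proposition}[The condition $\theta\ge1$ is sharp]\label{prop:sharp}
For each $\theta\in(0,1)$, there are a positive DMC and $0<\lambda<R$ such that $\Elist^\theta(R,\lambda)>E(R-\lambda)$.
\end{proposition}
\begin{IEEEproof}
Fix $\rho\in(1,1/\theta)$. Consider the binary-input channel that erases with probability $1-\delta$, flips with probability $\delta\eta$, and is otherwise noiseless. Use the code $\{0,1\}^n$, so that $R=\log2$. Since $(1-\pi)^L\le e^{-L\pi}\le(\rho/e)^\rho(L\pi)^{-\rho}$, equation~\eqref{eq:pi-i} gives $\Elist^\theta(R,\lambda)\ge-\log G-\rho(R-\lambda)$, where
\begin{equation*}
G=\sum_{a,b}\tfrac12W(b|a)^{1-\rho\theta}\Big(\tfrac12\sum_{a'}W(b|a')^\theta\Big)^\rho.
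\end{equation*}
As $\eta\to0$, we have $G\to1-\delta(1-2^{-\rho})$, because $\rho\theta<1$. This limit is below $\sqrt{1-\delta}$ for small $\delta$, because $\rho>1$. On the other hand, the zero-rate formula of Section~\ref{subsec:classical} gives $E(R-\lambda)\le-\log\sqrt{1-\delta}$. Choose $\delta$, then $\eta$, and then $R-\lambda$ small enough.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:list}}

\textit{Converse.} Let $P_{\Xv}$ be induced by $\Ccal$. If $\imath_\theta\le\log(M/(2L))$, then $\pi_\theta\le1/(2L)$ by~\eqref{eq:pi-i}, and so $(1-\pi_\theta)^L\ge\frac12$. Thus
\begin{equation*}
F_n^\theta\big(M/(2L)\big)\le2p_e(\Ccal,L).
\end{equation*}
Together with~\eqref{eq:sandwich}, this proves~\eqref{eq:list-converse}, which is trivial if $M\le144\kappa L$. Lemma~\ref{lem:cont}(a) then gives $\Elist^\theta(R,\lambda)\le E(R-\lambda)$.

\textit{Achievability.} Let $M=\lceil e^{nR}\rceil$, $L=\lfloor e^{n\lambda}\rfloor$ and $M_0=\lceil n^2M/L\rceil$. For large $n$ we have $M_0\le M$. Take a code $\Ccal_0$ of size $M_0$, with ML error probability $p_0$ and sampling probabilities $\pi_\theta^0$. Form a code $\Ccal$ of size $M$ by using each codeword of $\Ccal_0$ at most
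\begin{equation*}
J\coloneqq\lceil M/M_0\rceil\le2M/M_0\le2L/n^2
\end{equation*}
times. A message of $\Ccal$ has $\pi_\theta\ge\pi_\theta^0/J$, where $\pi_\theta^0$ refers to its codeword in $\Ccal_0$.

Each codeword of $\Ccal_0$ is now sent with probability at most $2/M_0$. By Lemma~\ref{lem:pv}, the event $\pi_\theta^0\le\frac12$ has probability at most $4p_0$. Outside this event, all $L$ samples miss with probability at most $e^{-L/(2J)}\le e^{-n^2/4}$. Hence
\begin{equation*}
\inf_{\Ccal}p_e(\Ccal,L)\le4p^*(n,M_0)+e^{-n^2/4}.
\end{equation*}
Since $\frac1n\log M_0\to R-\lambda$, Lemma~\ref{lem:cont}(a) completes the proof.\hfill\IEEEQED

\section{Channels with Zero Transition Probabilities}\label{sec:zeros}

\subsection{Main Result and Discussion}

In this section, $\theta=1$. For a DMC, let $\Ycal_0$ be the set of outputs that every input can produce, and put
\begin{equation}
\Delta\coloneqq\max_{a\in\Xcal}-\log W(\Ycal_0|a).
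\end{equation}

\begin{theorem}[Channels with zeros]\label{thm:zeros}
Let $W$ be a DMC and $R>0$.

(a) If $\Ycal_0\ne\emptyset$, then
\begin{equation}\label{eq:zeros}
E(R)\le\Epv(R)\le\min\big\{\Esp(R),\ \max\{E(R),\Delta\}\big\}.
\end{equation}
In particular, if also $\Delta\le\Esp(\Rcr)$, then $\Epv=E$ at all positive rates.

(b) If $C_0(W)=0$, then, with $V$ ranging over DMCs with the same alphabets,
\begin{equation}
E(R;W)=\liminf_{V\to W}\Epv(R;V)=\lim_{\substack{V\to W\\V\text{ positive}}}\Epv(R;V).
\end{equation}
\end{theorem}

The upper bound in~\eqref{eq:zeros} is exact at both extremes. For a positive channel, $\Delta=0$ and the bound is $E(R)$. For the BEC, $\Delta=\Esp(0^+)$ and the bound is $\Esp(R)$. The uniform input attains this value, since $\imath$ is then $\log2$ times the number of unerased symbols; this is the counterexample of~\cite{acr}.

Zeros alone do not cause failure. For example, take a BSC with crossover probability in $(0,\frac12)$, and let it reveal its input through two extra output letters with a small probability. This channel satisfies $\Delta\le\Esp(\Rcr)$.

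Part~(b) says that, when $C_0(W)=0$, the conjecture holds at rate $R$ if and only if $\Epv(R;\cdot)$ is lower semicontinuous at $W$. The BEC counterexample is therefore a discontinuity of the bound. We do not have a single-letter criterion for such discontinuities.

\subsection{Proof of Theorem~\ref{thm:zeros}}

Lemmas~\ref{lem:pv} and~\ref{lem:cont}(a) give $E\le\Epv$ for every DMC whose zero-error capacity vanishes. This includes the channels in~(a), and all $V$ close to $W$ in~(b). Positive channels are dense, and equality holds for them by Corollary~\ref{cor:pv}. So~(b) follows from Lemma~\ref{lem:cont}(b).

For the upper bounds in~(a), fix any $0<\beta<\Epv(R)$, and put $\gamma=e^{nR}$ and $\epsilon=e^{-n\beta}$. For all large $n$ there is an input distribution with $\Pbb(\imath\le\log\gamma)\le\epsilon$. Let $P_{\Yv}$ be its output distribution, and let
\begin{equation*}
K_{\xv}\coloneqq\{\yv\colon W^n(\yv|\xv)>\gamma P_{\Yv}(\yv)\}.
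\end{equation*}

\textit{The bound $\Esp(R)$.} Draw $\lceil\gamma\rceil$ independent codewords from $P_{\Xv}$, and list the messages $m$ with $\Yv\in K_{\Xv_m}$. Given $\Yv$, the wrong messages are listed independently, each with probability at most $1/\gamma$ by Markov's inequality. So $n$ or more of them are listed with probability at most $1/n!$. Some code thus has error probability at most $\epsilon+1/n!$ with list size $n$. The sphere-packing bound for lists gives $\beta\le\Esp(R')$ for all $R'<R$. Since $\Ycal_0\ne\emptyset$, the convex function $\Esp$ is finite, hence continuous, on $(0,\infty)$. Therefore $\beta\le\Esp(R)$.

\textit{The bound $\max\{E(R),\Delta\}$.} Assume that $\beta>\Delta$; we show that $\beta\le E(R)$. The inputs with $W^n(K_{\xv}^c|\xv)\le2\epsilon$ have probability at least $\frac12$. Among them, those of some single type form a set $G$ of probability $\zeta\ge\frac12(n+1)^{-|\Xcal|}$. From now on, draw $\Xv$ and $\Xv'$ from $P_{\Xv}$ conditioned on $G$, keeping the sets $K_{\xv}$ unchanged. With $N\coloneqq\zeta\gamma$, we have
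\begin{equation}\label{eq:zeros-mean}
\E[W^n(A|\Xv')]\le P_{\Yv}(A)/\zeta\le W^n(A|\xv)/N\qquad\text{for }A\subseteq K_{\xv}.
\end{equation}
The number $z\coloneqq W^n(\Ycal_0^n|\xv)$ is the same for all $\xv\in G$, and $z\ge e^{-n\Delta}$.

Let $S_{\xv}$ be the support of $W^n(\cdot|\xv)$. It is a product set that contains both $K_{\xv}$ and $\Ycal_0^n$. Here, let $\partial K_{\xv}$ consist of the points of $K_{\xv}$ that have a neighbour in $S_{\xv}\setminus K_{\xv}$. Let $c$ be the smallest positive entry of $W$. Neighbours in $S_{\xv}$ have probabilities within a factor $1/c$ of each other, and each point has at most $n|\Ycal|$ neighbours. Thus $W^n(\partial K_{\xv}|\xv)\le2n|\Ycal|\epsilon/c$ for $\xv\in G$. Define
\begin{equation*}
s\coloneqq W^n(K_{\xv}|\xv'),\qquad u\coloneqq W^n(S_{\xv}\setminus K_{\xv}|\xv'),\qquad s_\partial\coloneqq W^n(\partial K_{\xv}|\xv').
\end{equation*}
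Then $s$ satisfies~\eqref{eq:pairwise}, and~\eqref{eq:zeros-mean} gives
\begin{equation}\label{eq:zeros-bd}
\E[s_\partial]\le\frac{2n|\Ycal|\epsilon}{cN}.
\end{equation}

Conditioning $W^n(\cdot|\xv')$ on $S_{\xv}$ gives a product measure $\mu$. Let $\Yv\sim\mu$, and let $\Yv^{(j)}$ be $\Yv$ with its $j$-th coordinate resampled. The Efron--Stein inequality~\cite[Ch.~3]{blm}, applied to an indicator, states that
\begin{equation*}
\mu(K_{\xv})(1-\mu(K_{\xv}))\le\sum_{j=1}^n\Pbb(\Yv\in K_{\xv},\,\Yv^{(j)}\notin K_{\xv})\le n\mu(\partial K_{\xv}).
\end{equation*}
In other words, $su/(s+u)\le ns_\partial$, and so $\min\{s,u\}\le2ns_\partial$.

Let $B$ be the set of pairs for which
\begin{equation*}
W^n(K_{\xv}\cap\Ycal_0^n|\xv')>z/2\qquad\text{or}\qquad s_\partial\ge z/(4n).
\end{equation*}
The first event has probability at most $2/N$ by~\eqref{eq:zeros-mean}. The second has probability at most $1/N$ for large $n$, by~\eqref{eq:zeros-bd} and $\beta>\Delta$. Outside $B$ we have $u\ge z/2>2ns_\partial$, which forces $s\le2ns_\partial$.

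Lemma~\ref{lem:exp} and~\eqref{eq:zeros-bd} now give $N/72=e^{nR-o(n)}$ codewords with error probability $O(n^2\epsilon)$. By Lemma~\ref{lem:cont}(a), $\beta\le E(R)$. This proves~\eqref{eq:zeros}.

Finally, suppose that $\Delta\le\Esp(\Rcr)$. Then $E(R)\ge\Delta$ for $R\le\Rcr$, while $E(R)=\Esp(R)$ for $R\ge\Rcr$. In both ranges the two sides of~\eqref{eq:zeros} coincide.\hfill\IEEEQED

\appendix

\subsection{Proof of Lemma~\ref{lem:iso}}

\textit{Discrete case.} Let $\Yv\sim\mu$, and consider the martingales
\begin{equation*}
f_j\coloneqq\Pbb(\Yv\in A\mid Y_1,\dots,Y_j),\qquad g_j\coloneqq\Pbb(\Yv\in\partial A\mid Y_1,\dots,Y_j).
\end{equation*}
Fix $Y_1,\dots,Y_{j-1}$, and write $f(b)$ and $g(b)$ for the values of $f_j$ and $g_j$ when $Y_j=b$. A point of $A\setminus\partial A$ stays in $A$ when its $j$-th coordinate is changed. Hence $f(b')\ge f(b)-g(b)$ for all $b,b'$.

Averaging over $b$ gives $f(b')\ge f_{j-1}-g_{j-1}$. Averaging over $b'$ gives $f(b)\le f_{j-1}+g(b)\le f_{j-1}+g_{j-1}/w$. So the centred increment $D=f_j-f_{j-1}$ lies in $[-g_{j-1},g_{j-1}/w]$. Taking the conditional expectation of $(D+g_{j-1})(g_{j-1}/w-D)\ge0$, we find
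\begin{equation}\label{eq:var}
\E[D^2\mid Y_1,\dots,Y_{j-1}]\le g_{j-1}^2/w.
\end{equation}

Let $v\coloneqq g_0/f_0$. It is positive, because $A$ is a non-empty proper subset of the connected Hamming graph. Let $T$ be the first $j\le n$ with $g_j>2vf_j$, and let $T=\infty$ if there is none. By~\eqref{eq:var} and induction,
\begin{equation*}
\E[f_{T\wedge n}^2]\le f_0^2(1+4v^2/w)^n.
\end{equation*}
Optional stopping gives $\E[f_T\1\{T\le n\}]\le g_0/(2v)=f_0/2$, and therefore $\E[f_n\1\{T=\infty\}]\ge f_0/2$. Since $f_n\in\{0,1\}$, it follows that $f_0/2\le f_0^2e^{4nv^2/w}$. Solving for $v$ proves the claim.

\textit{Gaussian case.} Write $\mu(A)=\Phi(-z)$ with $z\ge0$, and let $\ell=n^{-1/2}$. The Gaussian isoperimetric inequality~\cite[Ch.~10]{blm} states that the $\ell$-neighbourhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+\ell)$. The $\ell$-neighbourhood of $A\setminus\partial A$ lies in $A$, so $\mu(A\setminus\partial A)\le\Phi(-z-\ell)$.

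The hazard rate $H(u)\coloneqq-\frac{\mathrm d}{\mathrm du}\log\Phi(-u)$ is increasing and satisfies $H(u)\ge u$. Consequently,
\begin{equation*}
\Phi(-z-\ell)\le\mu(A)e^{-\ell H(z)},\qquad\log\frac1{2\mu(A)}=\int_0^zH(u)\,\mathrm du\le H(z)^2.
\end{equation*}
The claim follows from $1-e^{-a}\ge\frac12\min\{1,a\}$ for $a\ge0$.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:cont}}

\textit{Discrete case.} Let $c$ be the smallest positive entry of $W$. Any two codewords have a common output of probability at least $c^n$ under both, so $E\le\log(1/c)$.

We first make a code robust to a few substitutions. Take a code with $M\ge2$ codewords and ML error probability $p$, and an integer $k$. Given a word $\yv'$, decode by maximising $W^n(\hat\yv|\xv_{\hat m})$ over all $\hat m$ and all $\hat\yv$ within Hamming distance $k$ of $\yv'$. Call $(m,\yv)$ \emph{vulnerable} if this decoder does not return $m$ for some $\yv'$ within distance $k$ of $\yv$.

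For a vulnerable pair, there are $\hat m\ne m$ and $\hat\yv$ within distance $2k$ of $\yv$ with $W^n(\hat\yv|\xv_{\hat m})\ge W^n(\yv|\xv_m)$. In each position where $\yv$ and $\hat\yv$ differ, replace the letter of $\yv$ by an output common to the two codeword letters. The resulting word $\tilde\yv$ satisfies
\begin{equation*}
c^{2k}W^n(\yv|\xv_m)\le\min\Big\{W^n(\tilde\yv|\xv_m),\ \max_{m'\ne m}W^n(\tilde\yv|\xv_{m'})\Big\}.
\end{equation*}
For fixed $\tilde\yv$, the sum of the right side over $m$ is at most $2\big(\sum_mW^n(\tilde\yv|\xv_m)-\max_mW^n(\tilde\yv|\xv_m)\big)$. Summing also over $\tilde\yv$ gives at most $2Mp$. Each $(m,\tilde\yv)$ arises only from words $\yv$ within distance $2k$ of $\tilde\yv$. So, for fixed $\delta<\frac14$ and $k\le\delta n+1$,
\begin{equation}\label{eq:robust}
\Pbb\big((m,\Yv)\text{ is vulnerable}\big)\le p\,e^{n\xi(\delta)+o(n)},\qquad\xi(\delta)\coloneqq h(2\delta)+2\delta\log\frac{|\Ycal|}c.
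\end{equation}
Note that $\xi(\delta)\to0$ as $\delta\to0$.

For~(a), take an optimal code of rate $R$ and length $n+k$, with $k=\lceil\delta n\rceil$. Transmit only the first $n$ positions, and let the receiver fill in the others arbitrarily. By~\eqref{eq:robust}, $E((1+\delta)R)\ge E(R)-2\xi(\delta)$ for every $R>0$. Since $E$ is non-increasing, it is continuous.

For~(b), write $V=(1-\eta)W+\eta U$, where $U$ is a channel and $\eta\to0$ as $V\to W$. Then $V^n\ge(1-\eta)^nW^n$, which gives $E(R;V)\le E(R;W)-\log(1-\eta)$. Conversely, an output of $V$ is obtained from an output of $W$ by redrawing each position with probability $\eta$. More than $\delta n$ positions are redrawn with probability at most $2^n\eta^{\delta n}$. By~\eqref{eq:robust},
\begin{equation*}
E(R;V)\ge\min\{E(R;W)-\xi(\delta),\ \delta\log(1/\eta)-\log2\}.
\end{equation*}
Let $\eta\to0$ and then $\delta\to0$.

\textit{Gaussian case.} Two codewords are at distance at most $2\sqrt{n\Omega}$, so $E\le\Omega/2$. Take a code of rate $R$, length $n+k$ and error probability $p$, with $k=\lceil\delta n\rceil$. There are $k$ coordinates on which its average energy is at most $k\Omega$. Keep the codewords with energy at most $2k\Omega$ on those coordinates. At least half are kept, and their average error probability under the original decoder is at most $2p$.

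Let $\sigma^2=(n+k)/n$. Transmit the other $n$ coordinates divided by $\sigma$, which meets the power constraint. The receiver multiplies the output by $\sigma$, fills in the missing coordinates with independent standard noise, and applies the original decoder.

Fix $\alpha>1$, and let $d_\alpha(\sigma^2)$ be the R\'enyi divergence of order $\alpha$ of $\mathcal N(0,\sigma^2)$ from $\mathcal N(0,1)$. It is finite and continuous near $\sigma^2=1$, where it vanishes. For each kept codeword, the law of the decoder's input has R\'enyi divergence at most $D\coloneqq nd_\alpha(\sigma^2)+\alpha k\Omega$ from its original law. By H\"older's and Jensen's inequalities, the new average error probability is at most $(2pe^D)^{1-1/\alpha}$. Hence, for small $\delta$ and every $R>0$,
\begin{equation*}
E\big((1+\delta/2)R\big)\ge(1-1/\alpha)\big(E(R)-d_\alpha(1+\delta)-\alpha\delta\Omega\big).
\end{equation*}
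Let $\delta\to0$ and then $\alpha\to\infty$. Since $E$ is bounded and non-increasing, it is continuous.\hfill\IEEEQED

\end{document}
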